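# Completing a Matrix From any Set of Observations, Paying Only for its Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Shraibman showed that a matrix $Y$ can be completed from an arbitrary set of observed entries with mean squared error at most $4\Lambda\gamma_2(Y)^2$. The number $\Lambda$ depends only on the observed positions and on the distribution under which the error is measured.

We replace $\gamma_2(Y)$ by the $\gamma_2$ distance from $Y$ to the matrices of rank $r$. One deterministic polynomial time algorithm achieves this, up to a constant factor, for all $r$ and all distributions at once. For $r=0$ this is the earlier bound. For $r\ge1$ a small set of rows and columns has to be excluded, and our bound on its size has the optimal order. For targets of any rank whose expansion coefficients decay like $s^{-\beta}$, the error under a product distribution drops from order $\Lambda$ to the optimal order $\Lambda^{2\beta-1}$, outside one percent of the rows and columns. We also lower the constant in the original bound from 4 to 2, which is best possible.

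## 1 Introduction

Suppose that a real matrix $Y$ is revealed on a set $S$ of positions and we must predict the other entries. A standard method, which we call Alg1, returns a matrix of least $\gamma_2$ norm among those that match the observations. When $S$ is random, norm minimization has a detailed theory, covering both approximate recovery [3] and exact recovery of incoherent low rank matrices [4, 5]. Our subject is the case where $S$ is fixed and $Y$ may depend on it in any way.

Heiman, Schechtman and Shraibman analyzed Alg1 when $S$ is an expander.

**Theorem 1 ([2])** *If $S$ is the edge set of a $d$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda_2$, then the output $X$ of Alg1 satisfies $n^{-2}\sum_{i,j}(X_{ij}-Y_{ij})^2=O(\gamma_2(Y)^2\lambda_2/d)$.*

Lee and Shraibman removed all assumptions on $S$.

**Theorem 2 ([1])** *Let $P$ be a probability distribution on the entries, and suppose $\gamma_2^*(P-Q)\le\Lambda$ for some $Q$ supported on $S$. Then the output $X$ of Alg1 satisfies*
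$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le4\Lambda\gamma_2(Y)^2 .$$

This bound charges for the whole of $Y$. Adding one large rank one matrix to the target can make it useless, and it does not improve when $Y$ is well approximated by low rank matrices.

Later work on fixed patterns is mainly of two kinds. The first gives approximate recovery. Foucart et al. [6] allow noise when $P$ has rank one, with bounds that again scale with the magnitude of the entire target. Chatterjee [7] characterizes the sequences of patterns that allow consistent recovery of bounded low rank matrices. The second kind gives exact recovery [8, 9], for low rank targets that satisfy incoherence conditions.

The closest result without incoherence is due to Kelner et al. [10]. From *random* observations of a low rank matrix plus noise, they recover 99% of the rows and columns with error at the level of the noise. We borrow their idea of giving up a few rows and columns. In our setting the pattern is arbitrary, and the part of $Y$ beyond rank $r$ is itself completed: its contribution to the error is multiplied by $\Lambda$.

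We strengthen Theorem 2 as follows.

1. We replace $\gamma_2(Y)$ by $\min_{\mathrm{rk}(L)\le r}\gamma_2(Y-L)$, outside an $O(\sqrt{r\lambda})$ fraction of the rows and columns. Here $\lambda$ is the parameter of Theorem 2 for a product distribution of our choice. One output serves all $r$ and all $P$. If $r$ is specified, the leading constant can be $4+\varepsilon$ (Theorem 5).
2. For product distributions, we show that it suffices to exclude an $O(r\lambda)$ fraction of the *entries*, up to doubly logarithmic factors (Theorem 6).
3. Under exactly the hypotheses of Theorem 2, and with nothing excluded, we obtain the optimal constant 2 (Theorem 7).

Several ingredients have antecedents. In compressed sensing, a bound on the kernel of the measurements yields a bound in terms of the tail of the signal [11, 12], and Lemma 8 is an analogue for $\gamma_2$. Its proof rescales a factorization in the manner of Forster [13] and Barthe [14]. Our algorithm combines such a rescaling with a variant of the log-determinant heuristic [15]. Reweighting rows to handle coherent targets appears in [16].

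## 2 Preliminaries

All matrices are real and $n\times n$. A rectangular problem can be padded with observed zeros. We write $A_{I,J}$ for $A$ with the entries outside $I\times J$ set to zero, and $\|A\|_P^2=\sum P_{ij}A_{ij}^2$ for nonnegative $P$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

A matrix is *invisible* if it vanishes on $S$, and $X$ is a *completion* if $X-Y$ is invisible. Rescaling or zeroing rows and columns preserves invisibility.

The norm $\gamma_2(A)$ is the least $g$ such that $A_{ij}=\langle u_i,v_j\rangle$ with all $|u_i|^2,|v_j|^2\le g$. It bounds every entry, does not increase under restriction, and satisfies $\gamma_2(A\circ A)\le\gamma_2(A)^2$, where $\circ$ is the entrywise product. For any factorization $A_{ij}=\langle u_i,v_j\rangle$,
$$\|A\|_{tr}\le\Big(\sum_i|u_i|^2\Big)^{1/2}\Big(\sum_j|v_j|^2\Big)^{1/2}.\tag{1}$$
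In particular, the dual norm satisfies $\gamma_2^*(A)\le n\|A\|$. If $\mathrm{rk}(L)\le r$, Weyl's inequality $\sigma_{r+s}(L+N)\le\sigma_s(N)$ gives
$$\|L+N\|_{tr}\le\sqrt r\,\|L+N\|_F+\|N\|_{tr}.\tag{2}$$

**Definition 3** *The rank $r$ tail of $A$ is $\tau_r(A)=\min\{\gamma_2(A-L):\mathrm{rk}(L)\le r\}$.*

Thus $\tau_0=\gamma_2$, restriction does not increase $\tau_r$, and $\tau_{r+r'}(A+B)\le\tau_r(A)+\tau_{r'}(B)$.

**Definition 4** *For a nonnegative matrix $P$, let*
$$\Lambda(P)=\min\{\gamma_2^*(P-Q):Q\text{ supported on }S\},$$
$$\Delta(P)=\max\{\|Z\|_P^2:Z\text{ invisible},\ \gamma_2(Z)\le1\}.$$

The first quantity is the parameter of [1] and is computable by semidefinite programming. By duality, it is the maximum of $\langle P,Z\rangle$ over invisible $Z$ with $\gamma_2(Z)\le1$. Applying this to $Z\circ Z$, as in [1], gives
$$\|Z\|_P^2\le\Delta(P)\gamma_2(Z)^2\le\Lambda(P)\gamma_2(Z)^2\qquad\text{for invisible }Z.\tag{3}$$

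We need smooth versions of $\max(0,\log t)$ and of the indicator of $t>1$. For an integer $p\ge2$, put
$$\chi(t)=\frac1{2p}\log(1+t^{2p}),\qquad\theta(t)=t\chi'(t)=\frac{t^{2p}}{1+t^{2p}}.$$
Then $\chi(t)\ge\max(0,\log t)$ and $\theta(t)\le\min(1,t^2)$, while $\theta(t)\ge1/2$ for $t\ge1$. We read $\theta(t)/t^2$ as 0 at $t=0$. Considering $t\ge\kappa$ and $t<\kappa$ separately shows
$$\theta(t)/t^2\le\theta(t)/\kappa^2+\kappa^{2p-2}\qquad(0<\kappa<1).\tag{4}$$

## 3 The algorithm

The input consists of $S$, the observed values, probability vectors $\mu$ on the rows and $\nu$ on the columns, a number $\lambda\in(0,1]$, and an accuracy $\delta>0$. All are rational. *Polynomial time* means polynomial in the input length and $1/\lambda$, and in $1/\varepsilon$ when that parameter occurs. The accuracy therefore enters only through $\log(1/\delta)$. We may assume $r\le 2n$, and we write
$$t_r=\max(\tau_r(Y),\delta).$$

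**Theorem 5** *Suppose $\lambda\ge\Delta(\mu\nu^T)$, which holds if $\lambda\ge\Lambda(\mu\nu^T)$.*

*(a) A deterministic polynomial time algorithm outputs a completion $X$ with the following property. For every $r\ge0$ there are sets $I,J$, both equal to $[n]$ when $r=0$, such that*
$$\mu(I^c)+\nu(J^c)\le C\sqrt{r\lambda}\qquad\text{and}\qquad\gamma_2\big((X-Y)_{I,J}\big)\le Ct_r.$$
*Consequently, for every probability distribution $P$,*
$$\sum_{i\in I,\,j\in J}P_{ij}(X_{ij}-Y_{ij})^2\le C^2\Delta(P)\,t_r^2\le C^2\Lambda(P)\,t_r^2 .$$

*(b) If $r\ge1$ and $\varepsilon\in(0,1]$ are given to the algorithm, then for this $r$ the factor $C^2$ can be replaced by $4+\varepsilon$, with $\mu(I^c)+\nu(J^c)\le C\varepsilon^{-8}\sqrt{r\lambda}$.*

Nothing is assumed about $Y$. The sets $I,J$ do not depend on $P$. They do depend on $Y$, and the algorithm does not output them.

For example, let $P=\mu\nu^T$ and
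$$Y_{ij}=\sum_{s\ge1}c_sx_{is}y_{js},\qquad|x_{is}|,|y_{js}|\le1,\quad|c_s|\le s^{-\beta},\quad\beta>1.\tag{5}$$
With $\lambda=\Lambda(P)$, Theorem 2 gives error $O_\beta(\lambda)$. Here $\tau_r(Y)\le\sum_{s>r}s^{-\beta}$. Take $r$ to be a small multiple of $1/\lambda$, rounded down, and take $\delta\le\lambda^{\beta-1}$. Then Theorem 5 gives error $O_\beta(\lambda^{2\beta-1})$ outside one percent of the rows and columns.

If the excluded set need not be a union of rows and columns, it can be almost quadratically smaller.

**Theorem 6** *Let $P=\mu\nu^T$, $\lambda\ge\Lambda(P)$ and $r\ge1$. Let $d$ be the least positive integer with $2^d\ge\log_2(1/(r\lambda))$. Given $r$, a deterministic polynomial time algorithm outputs a completion $X$ such that, for some set $\mathcal B$ of entries,*
$$P(\mathcal B)\le Cd^2r\lambda,\qquad\sum_{(i,j)\notin\mathcal B}P_{ij}(X_{ij}-Y_{ij})^2\le Cd^2\lambda t_r^2 .$$
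*In particular, $\sum_{i,j}P_{ij}\min\{(X_{ij}-Y_{ij})^2,t^2\}\le Cd^2\lambda(rt^2+t_r^2)$ for every $t>0$.*

Both theorems rest on a procedure $\mathrm{Fit}(r,\varepsilon)$, where $r\ge1$ and $0<\varepsilon\le1/4$. It writes a completion as $X=FBG^T$, with $F$ and $G$ invertible. The aim is that few singular values of $B$ exceed 1, and few of the rows $f_i$ of $F$ and $g_j$ of $G$ are longer than 1. Set
$$K=\lceil\sqrt{r/\lambda}\rceil,\qquad\eta=\frac1{3nK},\qquad a_i=K\mu_i+\eta,\qquad b_j=K\nu_j+\eta,$$
and take the least $p\ge2$ with $(1-\varepsilon)^{2p-2}\le\eta$. With $B=F^{-1}XG^{-T}$, define
$$\Psi(X,F,G)=\sum_s\chi(\sigma_s(B))+\sum_ia_i\chi(|f_i|)+\sum_jb_j\chi(|g_j|)-\eta\log|\det F\det G|.$$

We decrease $\Psi$ by moving one argument at a time. The *moves* are:

- $F\mapsto Fe^{tE}$ or $G\mapsto Ge^{tE}$, where $E$ is symmetric and $\|E\|_F=1$;
- $X\mapsto X+tZ$, where $Z$ is invisible and $\|F^{-1}ZG^{-T}\|_F=1$.

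A triple is *stationary* if the derivative of $\Psi$ at $t=0$ along every move has absolute value at most $\zeta=\varepsilon\eta$. Its *size* is
$$k=\sum_s\big(\theta(\sigma_s(B))+\eta\big).$$
Although $\Psi$ is not convex, we will show that at the right scale every stationary triple has small size.

---

1. For $s=\delta,\ \delta(1+\varepsilon),\ \delta(1+\varepsilon)^2,\dots$, divide the observations by $s$ and run steepest descent on $\Psi$ until the triple is stationary. Start from $F=G=\mathrm{Id}$ and the completion that is zero outside $S$.
2. Stop at the first $s$ for which $k\le r/\varepsilon^8$.
3. Output $s$, the completion $sX$, and the sets $\{i:|f_i|\le1\}$ and $\{j:|g_j|\le1\}$.

Figure 1: Procedure $\mathrm{Fit}(r,\varepsilon)$

---

### 3.1 Using a general norm

Theorem 2 is proved in [1] for every norm with $\Phi(A\circ A)\le\Phi(A)^2$. In the same generality, adding a quadratic term to the objective of Alg1 halves the bound.

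**Theorem 7** *Let $\Phi$ be a norm with $\Phi(A\circ A)\le\Phi(A)^2$ for all $A$. Let $P$ be a probability distribution, and suppose $\Phi^*(P-Q)\le\Lambda$ for some $Q$ supported on $S$. If $X$ minimizes $\|X\|_P^2+\Lambda\Phi(X)^2$ over all completions, then*
$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le2\Lambda\Phi(Y)^2 .$$
*For $\Phi=\gamma_2$, no algorithm achieves a constant smaller than 2 for all $S$, $P$ and $Y$.*

For $\Phi=\gamma_2$ this minimization is a semidefinite program.

## 4 Generalization bounds

We begin with the upper bound of Theorem 7. Its optimality is shown in Section 5.

**Proof of the bound in Theorem 7** Let $f$ be the objective. For $0<t<1$,
$$f(X)\le f((1-t)X+tY)\le(1-t)f(X)+tf(Y)-t(1-t)\|X-Y\|_P^2 .$$
Letting $t\to0$ gives $\|X-Y\|_P^2\le f(Y)-f(X)$. The matrix $Y\circ Y-X\circ X$ is invisible, so
$$\|Y\|_P^2-\|X\|_P^2=\langle P-Q,\,Y\circ Y-X\circ X\rangle\le\Lambda\big(\Phi(Y)^2+\Phi(X)^2\big).$$
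Adding $\Lambda(\Phi(Y)^2-\Phi(X)^2)$ to both sides gives $f(Y)-f(X)\le2\Lambda\Phi(Y)^2$. ■

### 4.1 Trimming an invisible matrix

After a few rows and columns are deleted, the $\gamma_2$ norm of an invisible matrix is hardly larger than its tail.

**Lemma 8** *Let $a,b$ be nonnegative weight vectors and let $D\ge\Delta(ab^T)$. Let $Z$ be invisible with $\tau_r(Z)\le\gamma$, where $r\ge1$ and $\gamma>0$. For every $\varepsilon\in(0,1]$ there are $I,J$ with*
$$a(I^c)+b(J^c)\le24\sqrt{rD}/\varepsilon,\qquad\gamma_2(Z_{I,J})\le(1+\varepsilon)\gamma .$$
*If $Z$ is known and $D>0$, they can be found in time polynomial in the input length, $1/\varepsilon$ and $(\|a\|_1+\|b\|_1)/\sqrt D$.*

**Proof** There are finitely many pairs $I,J$, so the case $D=0$ follows by a limit. Otherwise, rescale the weights so that $D=1$, and rescale $Z$ so that $\gamma=1/(1+\varepsilon)$. Put $w=\|a\|_1+\|b\|_1$ and $\kappa=1-\varepsilon/8$. Take the least $p\ge2$ with $w\kappa^{2p-2}\le1$.

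For a factorization $Z_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^n$, define
$$\phi=\sum_ia_i\chi(|u_i|)+\sum_jb_j\chi(|v_j|),\qquad\omega_i=\frac{a_i\theta(|u_i|)}{|u_i|^2},\qquad M=\sum_i\omega_iu_iu_i^T .$$
Define $\omega'_j$ and $M'$ in the same way from $b_j$ and $v_j$.

For symmetric $E$ with $\|E\|_F=1$, the move $u_i\mapsto e^{tE}u_i$, $v_j\mapsto e^{-tE}v_j$ preserves $Z$. The derivative of $\phi$ along it is $\langle E,M-M'\rangle$. The second derivative is $O(pw)$, because the first two derivatives of $\log|e^{tE}u|$ are $O(1)$ and those of $x\mapsto\chi(e^x)$ are $O(p)$. So as long as $\|M-M'\|_{tr}>1$, a gradient step lowers $\phi$ by $\Omega(1/(npw))$. Start with $u_i$ the rows of $Z$ and $v_j$ the standard basis. Since $\phi\ge0$, polynomially many steps reach $\|M-M'\|_{tr}\le1$.

At this point let $\hat A_{ij}=\sqrt{\omega_i\omega'_j}\,A_{ij}$ for any matrix $A$, and let
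$$m=\tfrac12(\operatorname{tr}M+\operatorname{tr}M')=\tfrac12\Big(\sum_ia_i\theta(|u_i|)+\sum_jb_j\theta(|v_j|)\Big).$$
The Powers–Størmer inequality [17] states that $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_{tr}$ for positive semidefinite $M,M'$. It gives
$$\|\hat Z\|_{tr}=\|M^{1/2}M'^{1/2}\|_{tr}\ge\operatorname{tr}(M^{1/2}M'^{1/2})\ge m-\tfrac12 .$$

Rescaling each $u_i$ to length $\sqrt{\theta(|u_i|)}$, and each $v_j$ likewise, produces an invisible matrix of $\gamma_2$ norm at most 1. Therefore $\|\hat Z\|_F^2\le\Delta(ab^T)\le1$.

Write $Z=L+N$ with $\mathrm{rk}(L)\le r$ and $\gamma_2(N)\le\gamma$. By (1) and (4),
$$\|\hat N\|_{tr}\le\tfrac\gamma2\Big(\sum_i\omega_i+\sum_j\omega'_j\Big)\le\gamma m/\kappa^2+\tfrac12 .$$
Now (2) gives $m(1-\gamma/\kappa^2)\le\sqrt r+1$. Since $\gamma/\kappa^2\le1/(1+\varepsilon/2)$, we get $m\le6\sqrt r/\varepsilon$.

Take $I=\{i:|u_i|\le1\}$ and $J=\{j:|v_j|\le1\}$. Then $\gamma_2(Z_{I,J})\le1$ and $a(I^c)+b(J^c)\le4m$. ■

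### 4.2 Stationary triples

We return to the parameters of $\mathrm{Fit}(r,\varepsilon)$. Let $B=U\Sigma V^T$ be a singular value decomposition, and put $\Theta=\theta(\Sigma)+\eta\,\mathrm{Id}$, so that $k=\operatorname{tr}\Theta$. Let $\Omega$ and $\Omega'$ be diagonal, with the positive entries
$$\omega_i=a_i\theta(|f_i|)/|f_i|^2,\qquad\omega'_j=b_j\theta(|g_j|)/|g_j|^2 .$$
The gradient of $\sum_s\chi(\sigma_s(B))$ with respect to $B$ is $U\chi'(\Sigma)V^T$. The derivatives of $\Psi$ along moves of $F$, $G$ and $X$ are therefore
$$\langle E,\,F^T\Omega F-U\Theta U^T\rangle,\quad\langle E,\,G^T\Omega'G-V\Theta V^T\rangle,\quad\langle U\chi'(\Sigma)V^T,\,F^{-1}ZG^{-T}\rangle.\tag{6}$$

**Lemma 9** *A stationary triple can be found in polynomial time.*

**Proof** Hadamard's determinant inequality and $a_i,b_j\ge\eta$ give $\Psi\ge0$. At the starting point, $\Psi\le n\log(1+\|X\|)+O(K)$.

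We claim that the second derivative along any move is $O(p^2+pK)$. The moves are one-parameter groups, so it suffices to check this at $t=0$ for an arbitrary triple. The row terms contribute $O(pK)$, as in Lemma 8, and the determinant term is affine in $t$. With $A=BB^T$, the remaining term is
$$\frac1{2p}\sum_{z^p=-1}\log|\det(A-z\,\mathrm{Id})| .$$
Each such root $z$ satisfies $|x-z|\ge(1+x)\sin(\pi/2p)\ge(1+x)/p$ for $x\ge0$. Put $R_z=(A-z\,\mathrm{Id})^{-1}$. Then $R_z$, $R_zB$, $B^TR_z$ and $B^TR_zB$ all have operator norm at most $p$.

- A move of $F$ changes the determinant to $e^{-2t\operatorname{tr}E}\det(A-ze^{2tE})$. Its logarithm has second derivative $-4z\operatorname{tr}(R_zE^2)-4z^2\operatorname{tr}(R_zER_zE)=O(p^2)$. Moves of $G$ are symmetric.
- A move of $X$ changes $B$ to $B+tE$ for some $E$ with $\|E\|_F=1$. The second derivative is $2\operatorname{tr}(R_zEE^T)-\operatorname{tr}\big((R_z(EB^T+BE^T))^2\big)$. Expanding and using the four norm bounds shows that this is $O(p^2)$.

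This proves the claim. Each step from a nonstationary triple thus lowers $\Psi$ by $\Omega(\zeta^2/(p^2+pK))$. The steepest move is read off from (6), using an orthogonal projection in the third case.

The computation can be done in rational arithmetic. The matrices in (6), and the size $k$, are rational functions of the triple. We round each factor $e^{tE}$ to a symmetric dyadic matrix with inverse polynomial error, which only perturbs the direction $E$ slightly. Products of polynomially many such factors, and their inverses, have polynomial bit length. It then suffices to round the updates of $X$ to polynomially many bits. The same rounding applies in Lemma 8. ■

**Lemma 10** *There is an absolute constant $c_0\ge1$ such that, if $\tau_r(Y)\le1-c_0\varepsilon$, then every stationary triple has $k\le r/\varepsilon^8$.*

**Proof** Write $Y=L+N$ with $\mathrm{rk}(L)\le r$ and $\gamma=\gamma_2(N)=\tau_r(Y)\le1$. Suppose that $1\le r<\varepsilon^8k$. We will deduce $1\le\gamma+O(\varepsilon)$, with a constant independent of $c_0$, which proves the lemma.

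The nonnegative matrix $ab^T-K^2\mu\nu^T$ has total mass $(K+n\eta)^2-K^2\le1$. Hence
$$\Delta(ab^T)\le K^2\lambda+1\le5r .$$

*Step 1: a change of coordinates.* Put
$$\tilde U=\Omega^{1/2}FU\Theta^{-1/2},\qquad\tilde V=\Omega'^{1/2}GV\Theta^{-1/2}.$$
By stationarity and (6), both $\tilde U^T\tilde U$ and $\tilde V^T\tilde V$ are within $\zeta/\eta=\varepsilon$ of the identity in operator norm. For any $A$, define
$$\hat A=\Omega^{1/2}A\Omega'^{1/2},\qquad[A]=\tilde U^{-1}\hat A\tilde V^{-T}=\Theta^{1/2}U^TF^{-1}AG^{-T}V\Theta^{1/2}.$$
The trace and Frobenius norms of $[A]$ are at most $(1-\varepsilon)^{-1}$ times those of $\hat A$. Also $[X]=\Theta\Sigma$.

Let $\ell_i=\omega_i|f_i|^2=\sum_s\tilde U_{is}^2\Theta_{ss}$. Using (4) with $\kappa=1-\varepsilon$, we have
$$\ell_i\le a_i,\quad\omega_i\le a_i,\quad\sum_i\ell_i\le(1+\varepsilon)k,\quad\sum_i\omega_i\le\frac{(1+\varepsilon)k}{(1-\varepsilon)^2}+1\le(1+O(\varepsilon))k.\tag{7}$$
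The same bounds hold for the columns.

Let $R=\chi'(\Sigma)\Theta^{-1}$. For $\sigma\ge1-\varepsilon$ we have $\chi'(\sigma)\le\theta(\sigma)/(1-\varepsilon)$, and for smaller $\sigma$ we have $\chi'(\sigma)\le\eta$. Together with stationarity in $X$, this gives
$$\|R\|\le\frac1{1-\varepsilon},\qquad R[X]=\theta(\Sigma),\qquad|\operatorname{tr}(R[Z])|\le\varepsilon\|[Z]\|_F\ \text{ for invisible }Z.\tag{8}$$

*Step 2: a nearby completion.* Let $h=\{s:\sigma_s(B)>1/\varepsilon\}$ and $\rho=|h|\le2k$. Split $X=H+T$, where $[H]$ is the part of $\Theta\Sigma$ indexed by $h$. From $\hat T=\tilde U[T]\tilde V^T$ we get a factorization $\hat T_{ij}=\langle x_i,y_j\rangle$ with
$$|x_i|^2=\sum_{s\notin h}\tilde U_{is}^2\Theta_{ss}\sigma_s(B)\le\ell_i/\varepsilon,$$
and similarly for $y_j$.

We have $Y-X=(L-H)+(N-T)$. By (7), the invisible matrix $W_{ij}=(\hat Y-\hat X)_{ij}/\sqrt{a_ib_j}$ therefore satisfies $\tau_{r+\rho}(W)\le1+1/\varepsilon$. Lemma 8, with its accuracy parameter equal to 1, gives sets $I,J$ with $\gamma_2(W_{I,J})\le4/\varepsilon$ and
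$$m:=a(I^c)+b(J^c)=O\big(\sqrt{(r+\rho)r}\big)=O(\varepsilon^4k).$$
Put $Z=(Y-X)_{I,J}$. This matrix is invisible, and by (3),
$$\|[Z]\|_F=O(\sqrt r/\varepsilon)=O(\varepsilon^3\sqrt k).\tag{9}$$
The completion $X+Z$ decomposes as
$$X+Z=L'+N',\qquad L'=L_{I,J}+H-H_{I,J},\qquad N'=N_{I,J}+T-T_{I,J}.\tag{10}$$
Here $\mathrm{rk}(L')\le r+2\rho$. Apply (1) and (7) to $\hat N_{I,J}$, to $\hat T_{I^c,[n]}$ and to $\hat T_{I,J^c}$. This yields
$$\|[N']\|_{tr}\le\gamma(1+O(\varepsilon))k+O(\sqrt{mk}/\varepsilon)\le(\gamma+O(\varepsilon))k.\tag{11}$$

*Step 3: $\rho=O(\varepsilon k)$.* Let $A=\tilde U^{-1}\Pi_{I^c}\tilde U$ and $A'=\tilde V^{-1}\Pi_{J^c}\tilde V$, where $\Pi_{I^c}$ and $\Pi_{J^c}$ are coordinate projections. A subscript $hh$ denotes the $\rho\times\rho$ block indexed by $h$. Since $[H]$ is supported on this block,
$$[H_{I,J}]_{hh}=(\mathrm{Id}-A_{hh})\,[H]_{hh}\,(\mathrm{Id}-A'_{hh})^T .$$
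For $s\in h$ we have $\Theta_{ss}\ge1/2$, so
$$\|A_{hh}\|_F^2\le\frac2{1-\varepsilon}\sum_{i\notin I}\ell_i=O(m).$$
Thus $A_{hh}$ is a matrix of norm at most $1/2$ plus a matrix of rank $O(m)$, and so is $A'_{hh}$. All singular values of $[H]_{hh}$ are at least $1/(2\varepsilon)$. It follows that, after a change of rank $O(m)$, all $\rho$ singular values of $[H_{I,J}]_{hh}$ are at least $1/(8\varepsilon)$.

On the other hand, (10) gives $H_{I,J}=L_{I,J}+N'-Z-T$, and $[T]_{hh}=0$. So $[N'-Z]_{hh}$ has at least $\rho-r-O(m)$ singular values of size at least $1/(8\varepsilon)$. Its trace norm is at most $\|[N']\|_{tr}+\sqrt\rho\,\|[Z]\|_F=O(k)$. Hence
$$\rho\le r+O(m)+O(\varepsilon k)=O(\varepsilon k).$$

*Step 4: conclusion.* Let $\Pi$ be the orthogonal projection onto the range of $R[L']$. By Step 3 its rank is $O(\varepsilon k)$. By (10), $(\mathrm{Id}-\Pi)R[X+Z]=(\mathrm{Id}-\Pi)R[N']$. Therefore
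$$k-n\eta=\operatorname{tr}(R[X])=\operatorname{tr}(\Pi R[X])+\operatorname{tr}(\Pi R[Z])+\operatorname{tr}\big((\mathrm{Id}-\Pi)R[N']\big)-\operatorname{tr}(R[Z]).$$
The first term is at most $\mathrm{rk}(\Pi)$, because $\|R[X]\|\le1$. The second and fourth are $O(\varepsilon k)$ by (8) and (9). The third is at most $(\gamma+O(\varepsilon))k$ by (8) and (11). Since $n\eta\le1\le\varepsilon k$, dividing by $k$ gives $1\le\gamma+O(\varepsilon)$. ■

**Lemma 11** *Suppose $\lambda\ge\Delta(\mu\nu^T)$. For $r\ge1$ and $\varepsilon\in(0,1]$, the procedure $\mathrm{Fit}(r,\varepsilon/(4c_0))$ runs in polynomial time. It outputs a completion $X$, a number $s$ and sets $I,J$ such that, for some $r'\le C\varepsilon^{-8}r$,*
$$\delta\le s\le(1+\varepsilon)t_r,\qquad\mu(I^c)+\nu(J^c)\le C\varepsilon^{-8}\sqrt{r\lambda},\qquad\tau_{r'}(X_{I,J})\le s .$$

**Proof** By Lemma 10, the procedure stops no later than the first scale with $(1-\varepsilon/4)s\ge\tau_r(Y)$. This gives the bound on $s$. The procedure sees only the observed values, so the same holds with $Y$ replaced by the completion that is zero outside $S$. Hence only polynomially many scales are tried.

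At termination $k=O(\varepsilon^{-8}r)$. As in Step 1 above, stationarity alone gives $\sum_ia_i\theta(|f_i|)\le2k$. So $K\mu(I^c)\le4k$, and likewise $K\nu(J^c)\le4k$.

At most $2k$ singular values of $B$ exceed 1. Removing them leaves a matrix $B_0$ with $\|B_0\|\le1$, and the matrix $(f_i^TB_0g_j)$ has $\gamma_2$ norm at most 1 on $I\times J$. Multiplying by $s$ proves the last claim. ■

### 4.3 Proof of Theorem 5

For (b), take $X,I,J$ from Lemma 11. The matrix $(X-Y)_{I,J}$ is invisible, and its rank $r+r'$ tail is at most $(2+\varepsilon)t_r$. Apply Lemma 8 with weights $\mu,\nu$ and $D=\lambda$. It deletes further mass $O(\varepsilon^{-5}\sqrt{r\lambda})$ and leaves $\gamma_2$ norm at most $(1+\varepsilon)(2+\varepsilon)t_r$. Now use (3), and replace $\varepsilon$ by a small constant multiple of itself.

For (a), we combine the outputs for different ranks. By semidefinite programming, find a completion $X_0$ and a number $s_0\in[\delta,2t_0]$ with $\gamma_2(X_0)\le s_0$. Its associated rectangle is the whole matrix. For each power of two $r\le2n$, Lemma 11 with $\varepsilon=1$ gives a completion $X_r$, a rectangle, and a number $s_r\le2t_r$.

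Select ranks $0=r_0<r_1<\cdots$ by letting $r_{j+1}$ be the first later rank whose value of $s$ is at most $s_{r_j}/2$. Write $X^j=X_{r_j}$ and $s^j=s_{r_j}$.

For $j\ge1$, restrict $X^j-X^{j-1}$ to the intersection of their two rectangles. The result is a known invisible matrix whose rank $O(r_j)$ tail is at most $2s^{j-1}$. Lemma 8 computes a smaller rectangle $\mathcal R_j$, missing rows and columns of total mass $O(\sqrt{r_j\lambda})$, such that the restriction $Z^j$ of $X^j-X^{j-1}$ to $\mathcal R_j$ has $\gamma_2(Z^j)\le4s^{j-1}$. The algorithm outputs the completion
$$X=X^0+\sum_{j\ge1}Z^j .$$

Fix $r$. Since $\tau_n=0$, we may assume $r\le n$. Let $r^*\le2r$ be the least element of $\{0,1,2,4,\dots\}$ that is at least $r$, and let $j$ be the last index with $r_j\le r^*$. The selection rule gives $s^j\le2s_{r^*}\le4t_r$.

On $\mathcal R_1\cap\dots\cap\mathcal R_j$ the sum telescopes, so there
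$$X-Y=(X^j-Y)+\sum_{i>j}Z^i .$$
This intersection misses mass $O(\sum_{i\le j}\sqrt{r_i\lambda})=O(\sqrt{r\lambda})$. The last sum has $\gamma_2$ norm at most $8s^j\le32t_r$.

If $r=0$, then $j=0$ and $\gamma_2(X^0-Y)\le3t_0$, so nothing is deleted. If $r\ge1$, then $X^j-Y$, restricted to the rectangle of $X^j$, has rank $O(r)$ tail at most $5t_r$. Lemma 8 brings its $\gamma_2$ norm down to $10t_r$, and the total mass deleted is still $O(\sqrt{r\lambda})$. In both cases $\gamma_2((X-Y)_{I,J})\le42t_r$ on the remaining rectangle, and (3) finishes the proof. ■

### 4.4 Proof of Theorem 6

For a rectangle $\mathcal R$, let $\Lambda(\mathcal R)$ be the value of $\Lambda$ on the restriction of $P$ to $\mathcal R$. Call a family of nonempty rectangles *separated* if no two share a row or a column. Such a family has at most $n$ members. The $\gamma_2$ norm of a direct sum is the largest norm of a summand, so the dual formula for $\Lambda$ gives
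$$\sum_{\mathcal R}\Lambda(\mathcal R)\le\Lambda(\mathcal R_0)\qquad\text{for every separated family inside }\mathcal R_0.\tag{12}$$

*A splitting process.* Suppose nonnegative numbers $\lambda(\mathcal R)$ sum to at most $\lambda_0$ over every separated family inside $\mathcal R_0$. Suppose also that a rule removes, from any rectangle $\mathcal R$ of positive mass, rows and columns of conditional mass $O(\sqrt{r\lambda(\mathcal R)/P(\mathcal R)})$. The rule splits $\mathcal R$ into:

- a *core*, formed by the kept rows and kept columns;
- a *corner*, formed by the removed rows and removed columns, of mass $O(r\lambda(\mathcal R))$;
- two *arms*, separated from each other, of total mass $O(\sqrt{r\lambda(\mathcal R)P(\mathcal R)})$.

Apply the rule to $\mathcal R_0$, then to its arms, and so on for $d$ rounds, discarding rectangles of mass zero. The rectangles of each round are separated, so the corners have total mass $O(dr\lambda_0)$. By Cauchy–Schwarz, the total mass $m_i$ of the arms after round $i$ satisfies $m_{i+1}\le\sqrt{Cr\lambda_0m_i}$, with $m_0=P(\mathcal R_0)$. Since $(r\lambda)^{-2^{-d}}\le2$,
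$$m_d\le(Cr\lambda_0)^{1-2^{-d}}P(\mathcal R_0)^{2^{-d}}\le2\big(Cr\lambda_0+r\lambda P(\mathcal R_0)\big).$$
So the cores are disjoint, form $d$ separated families, and cover $\mathcal R_0$ except for mass
$$O\big(dr\lambda_0+r\lambda P(\mathcal R_0)\big).\tag{13}$$

*The algorithm.* Run this process on the whole matrix. For $\lambda(\mathcal R)$, compute a number between $\Lambda(\mathcal R)+\lambda/n$ and $\Lambda(\mathcal R)+2\lambda/n$. By (12), we may take $\lambda_0=3\lambda$. The rule is Lemma 11 with $\varepsilon=1$, with $\mu,\nu$ conditioned on the sides of $\mathcal R$, and with parameter $\min(1,\lambda(\mathcal R)/P(\mathcal R))$.

On each core, let $X$ equal the completion found by that call. Elsewhere, use the observed values and zeros. The uncovered mass is $O(dr\lambda)$, and the values $\Lambda(\mathcal R)$ of the cores sum to at most $d\lambda$.

*The error.* On each core $\mathcal R$, the restriction of $X-Y$ is invisible and has rank $O(r)$ tail at most $3t_r$. For the analysis only, run the process again inside $\mathcal R$. This time take $\lambda(\cdot)=\Lambda(\cdot)$ and $\lambda_0=\Lambda(\mathcal R)$, and use Lemma 8 with the conditional distributions and $\varepsilon=1$ as the rule.

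On each resulting inner core, $X-Y$ has $\gamma_2$ norm at most $6t_r$. By (12), the $\Lambda$ values of all inner cores sum to at most $d^2\lambda$. So by (3) their total error is at most $36d^2\lambda t_r^2$. Let $\mathcal B$ be the set of entries in no inner core. Summing (13) over the cores, and adding the mass already uncovered, gives $P(\mathcal B)=O(d^2r\lambda)$. ■

## 5 Analyzing the error bound

The following examples show which features of the bounds are forced. They apply to every algorithm, whatever its running time. We write $\mathbf 1$ for an all ones matrix.

**The constant 2.** Let $S$ be the diagonal and let $P$ be uniform off the diagonal. A suitable diagonal $Q$ gives
$$P-Q=\frac{\mathbf 1-\frac n2\mathrm{Id}}{n(n-1)},$$
so $\Lambda(P)\le n\|P-Q\|=\frac{n}{2(n-1)}$. The targets $Y=xx^T$ with $x\in\{\pm1\}^n$ all have $\gamma_2(Y)=1$ and give the same observations. For any $X$, the average of $\|X-Y\|_P^2$ over $x$ is at least 1. So some target has error at least $2(1-1/n)\Lambda(P)\gamma_2(Y)^2$. This completes the proof of Theorem 7.

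**The excluded set.** Let $q\ge4$ be a power of 4, and let $W$ be the $q\times q$ tensor power of the $4\times4$ Hadamard matrix $\mathbf 1-2\,\mathrm{Id}$. Then $W=q^{-1/2}W_1W_2^T$ for $q\times q$ sign matrices $W_1,W_2$. For $q=4$, take $W_2$ to be a Hadamard matrix with an all ones column and $W_1=WW_2/2$. The general case follows by taking tensor powers.

For $n\ge q^2$, put $\alpha=q^2/n$. Let $Z$ equal $W\otimes\mathbf 1-\mathbf 1\otimes W$ on a $q^2\times q^2$ block and zero elsewhere. On the block, $Z$ is a sum of $2q$ rank one sign matrices with coefficients $q^{-1/2}$. Its entries are $\pm2$ where $W\otimes W=-1$, and zero otherwise.

Let $S$ be the zero set of $Z$, and let $P$ be uniform. The matrix equal to $-(W\otimes W)/n^2$ on the block and zero elsewhere agrees with $P$ off $S$. Since $\|W\otimes W\|=q$,
$$\Lambda(P)\le\lambda:=\alpha^2/q .$$
With $r=2q$ we have $\tau_r(Z)=0$ and $r\lambda=2\alpha^2$.

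The same norm bound shows that a rectangle containing fractions $x,y\ge1/2$ of the rows and columns of the block contains at least
$$\tfrac12\big(xy\,q^4-\sqrt{xy}\,q^3\big)\ge q^4/16$$
nonzero entries of $Z$. The targets $\pm cZ$ both give all zero observations. Suppose that for each of them we exclude at most an $\alpha/4$ fraction of the rows and of the columns. Then one of the two still has error at least $c^2\alpha^2/4$, which is unbounded as $c$ grows.

So the order $\sqrt{r\lambda}$ in Theorem 5 cannot be reduced. The support of $Z$ has mass at least $3\alpha^2/8$, so the excluded set in Theorem 6 must have mass $\Omega(r\lambda)$. We do not know whether the factors $d^2$ in that theorem are needed.

**The error on the remaining entries.** Take $\alpha=1$ in the same example, so that $\lambda=1/q$ and $\gamma_2(cZ)^2\le4c^2q$. Even after a quarter of the rows and columns are excluded, one of the targets $Y=\pm cZ$ has error at least
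$$c^2/4\ge\Lambda(P)\gamma_2(Y)^2/16\ge\Lambda(P)\tau_r(Y)^2/16\qquad\text{for every }r.$$
For $c=\sqrt q\,(2q)^{-\beta}$, both targets have the form (5), and this error is $\Omega_\beta(\lambda^{2\beta-1})$. The rate obtained after Theorem 5 is therefore optimal as a function of $\lambda$.

**The role of the product distribution.** Theorem 5 bounds the error under every $P$, but it controls the excluded set through a product distribution. The parameter $\Lambda(P)$ alone cannot do this, even for $r=1$.

Let $S=\{(i,j):j\le i\}$, and let $P_{ij}$ be proportional to $1/(j-i)$ for $j>i$. The normalizing sum has order $n\log n$. By Hilbert's inequality, the matrix with entries $1/(j-i)$ off the diagonal and zeros on it has operator norm at most $\pi$. Hence $\Lambda(P)=O(1/\log n)$.

Let $Y_{ij}=2^{j-i}$ for $j>i$, and let $Y$ vanish on $S$. It differs from the rank one matrix $(2^{j-i})$ by a sum of diagonals whose $\gamma_2$ norms are $1,\frac12,\frac14,\dots$. So $\tau_1(Y)\le2$, and $\Lambda(P)\tau_1(Y)^2\to0$. Yet $Y$ and $-Y$ give the same observations, and for one of them any output is wrong by at least 2 on half the mass of $P$.

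## References

[1] T. Lee and A. Shraibman. Matrix completion from any given set of observations. *NIPS*, 2013.

[2] E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures & Algorithms*, 2014.

[3] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[4] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 2009.

[5] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[6] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[7] S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079.

[8] S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.

[9] H. Lee, R. Mazumder, Q. Song and J. Honorio. Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.

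[10] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023. arXiv:2308.03661.

[11] B. Kashin and V. Temlyakov. A remark on compressed sensing. *Mathematical Notes*, 2007.

[12] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *Journal of the AMS*, 2009.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

[14] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.

[15] M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

[16] S. Wang, T. Zhang and Z. Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938.

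[17] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.
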